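\documentclass[12pt]{article}
\usepackage{latexsym, amsmath, amsfonts, amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\bt}{\mathbf t}
\newcommand{\lo}[1]{\underline{#1}}
\begin{document}

\title{\bf James' Theorem for Unbounded Convex Sets and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent {\bf Abstract.} We study the closed convex subsets of a Banach space on which every continuous linear functional that is bounded above attains its supremum. Such a set is shown to be boundedly weakly compact if and only if its recession cone is. For sets containing no line, the same holds for weak local compactness. In particular, James' theorem remains true when ``bounded'' is replaced by ``containing no half-line''. If attainment persists after any one linear inequality is added to the constraints, then no assumption on the recession cone is needed: the set is weakly locally compact modulo a closed linear subspace, and it is generated by that subspace together with extreme points and extreme directions.
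\end{quote}

\section{Introduction}

A linear function that is bounded above on a nonempty polyhedron has a maximum there. Let us say that a nonempty closed convex set $D$ in a locally convex space has the \textit{attainment property} if every continuous linear functional that is bounded above on $D$ attains its supremum on $D$. The generalized convex polyhedra of Bonnans and Shapiro have this property \cite[Theorem 2.199]{BS}. Luan and Yen \cite{LY}, who call this fact the Frank--Wolfe-type existence theorem, derived it from their representation formula
\begin{equation}\label{LYrep}
D={\rm conv}\{u_1,\dots,u_k\}+{\rm cone}\{v_1,\dots,v_\ell\}+X_0,
\end{equation}
where $X_0$ is a closed linear subspace. We consider the opposite question: \textit{what structure does the existence theorem force on the constraint set?} Finite-dimensional questions of this kind, with quadratic objectives, are treated in \cite{MNS}.

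\medskip
For a bounded set in a Banach space, James' theorem \cite{J64} gives the answer: the attainment property is equivalent to weak compactness. No such statement holds for all unbounded sets, because every closed convex cone has the attainment property.

\medskip
James' theorem has been extended to epigraphs by Orihuela and Ruiz Gal\'an \cite{OR}, Saint Raymond \cite{SR}, and Moors \cite{Mo}. Versions with restricted families of functionals are given in \cite{COP,DO,Or}. The closest result to ours is due to P\'erez-Aros and Thibault \cite[Theorem 3.9]{PT}: if $f-x^*$ attains its minimum for \textit{every} $x^*$ in a nonempty Mackey open set, then the sublevel sets of these functions are relatively weakly compact. In all the compactness criteria of this type known to us, the optimal value is assumed finite on a set of functionals with nonempty algebraic interior. The attainment property carries no such information. Even if $D$ lies in a Hilbert space and contains no half-line, the functionals bounded above on $D$ may form a set without interior points.

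\medskip
Our first aim is to show that the recession cone $0^+D$ is the only obstruction to a James theorem. If $D$ has the attainment property in an arbitrary Banach space, then:
\begin{itemize}
\item[(i)] $D$ is boundedly weakly compact if and only if $0^+D$ is (Theorem \ref{main});
\item[(ii)] when $D$ contains no line, it is weakly locally compact if and only if $0^+D$ is (Theorem \ref{local});
\item[(iii)] $D$ is weakly compact if and only if it contains no half-line (Corollary \ref{rayfree}).
\end{itemize}
Our second aim is a converse to the scheme of \cite{LY}. If the existence theorem survives the addition of one linear inequality, then $D$ is weakly locally compact modulo a closed subspace and has a representation analogous to \eqref{LYrep} (Theorem \ref{side}).

\medskip
Section 2 contains the main tool, a James-type theorem for cones whose dual cones may have empty interior. Statements (i)--(iii) are proved in Section 3. Side constraints and the representation formula are the subject of Section 4.

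\section{Strictly Positive Functionals on Convex Cones}

All spaces are real. A Banach space is regarded as a subspace of its bidual, and $U(z,r)$ denotes an open ball. We will use the following standard variant of Goldstine's theorem.

\begin{Lemma}\label{gold}
Let $P$ be a convex subset of a Banach space $Z$, let $z_0\in Z$, and let $\zeta\in Z^{**}$ lie in the weak$^*$ closure of $P$. If $\|\zeta-z_0\|<r$, then $\zeta$ lies in the weak$^*$ closure of $P\cap U(z_0,r)$.
\end{Lemma}
{\bf Proof.} Otherwise $P\cap V$ misses $U(z_0,r)$ for some convex weak$^*$ open neighborhood $V$ of $\zeta$. By separation, there is $z^*\in Z^*$ of norm one with $z^*(p-z_0)\ge r$ for all $p\in P\cap V$. Since $\zeta$ is in the weak$^*$ closure of $P\cap V$, we get $\|\zeta-z_0\|\ge r$, a contradiction. $\hfill\Box$

\medskip
In the rest of this section $K$ is a convex cone in a Banach space $Y$. Put
$$K^+=\{\psi\in Y^*\mid \psi\ge0\text{ on }K\},\qquad K^{++}=\{\xi\in Y^{**}\mid \xi\ge 0\text{ on }K^+\}.$$
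Thus $K^{++}$ is the weak$^*$ closure of $K$. We \textit{assume that $K^{++}\not\subset Y$}, and we define
$$d(\xi)={\rm dist}(\xi,Y),\qquad \rho(\psi)=\inf\Big\{\frac{\xi(\psi)}{d(\xi)}\ \Big|\ \xi\in K^{++}\setminus Y\Big\}\quad(\psi\in K^+).$$
The function $\rho$ is finite, nonnegative and positively homogeneous, and $\rho(\psi)\le\rho(\psi')$ whenever $\psi'-\psi\in K^+$. Our goal is a functional $\psi$ that is positive on $K\setminus\{0\}$ and satisfies $\rho(\psi)=0$. For bounded sets, a quantitative James theorem in terms of $d$ was obtained by Cascales, Kalenda, and Spurn\'y \cite{CKS}.

For a bounded sequence $\bg=(g_k)$ in $Y^*$, set $\lo\bg(y)=\liminf_k g_k(y)$ and $\overline\bg(y)=\limsup_k g_k(y)$. We write $\bh\prec\bg$ if
$$\lim_{k\to\infty}{\rm dist}\big(h_k,{\rm conv}\{g_j\mid j\ge m\}\big)=0\quad\text{for every }m.$$
This relation is transitive and holds for subsequences. It implies $\lo\bg\le\lo\bh\le\overline\bh\le\overline\bg$. The first step of the next proof adapts the combinatorial argument of Rosenthal \cite{Ro}.

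\begin{Lemma}\label{dom}
Let $\bg$ be a bounded sequence in $Y^*$, $\chi\in Y^*$, and $\theta\in\{0,1\}$. Suppose that $\chi+\theta\lo\bg\ge0$ on $K$ and that $\rho(\chi+\theta f)>0$ for every weak$^*$ cluster point $f$ of $\bg$. Then there exist $\bh\prec\bg$ and $\Lambda>0$ such that
$$h_k-\lo\bh\le\Lambda(\chi+\theta\lo\bh)\quad\text{on }K,\ \text{for all }k.$$
\end{Lemma}
{\bf Proof.} {\it Step 1.} We show that, after passing to a subsequence, there is $\Lambda_1>0$ with
\begin{equation}\label{osc}
\overline\bg-\lo\bg\le\Lambda_1(\chi+\theta\lo\bg)\quad\text{on }K.
\end{equation}
Consider a triple $(a,b,R)$, where $a<b$ are rational and $R\in\mathbb N$, and let
$$S=\{y\in K\mid \|y\|\le R,\ \chi(y)+\theta a\le1\}.$$
An infinite set $J\subset\mathbb N$ \textit{oscillates} at $y$ if each of the inequalities $g_k(y)<a$ and $g_k(y)>b$ holds for infinitely many $k\in J$. For $S'\subset Y$, the pair $(S',J)$ is \textit{persistent} if every infinite subset of $J$ oscillates at some point of $S'$. There are countably many triples. Hence a diagonal argument gives an infinite set $I$ such that, for every triple, either $I$ oscillates at no point of $S$, or $(S,I)$ is persistent. In the second case we call the triple persistent.

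Observe that if $(S',J)$ is persistent, then $(S'\cap\{g_k>b\},J')$ is persistent for some $k\in J$ and some infinite $J'\subset J$. Indeed, otherwise we could choose infinite sets $J=J_0\supset J_1\supset\cdots$ and indices $k_1<k_2<\cdots$, with $k_i\in J_{i-1}$, such that $J_i$ oscillates at no point of $S'\cap\{g_{k_i}>b\}$. The set $\{k_1,k_2,\dots\}$ oscillates at some $y\in S'$, and $g_{k_i}(y)>b$ for some $i$. As $J_i$ contains all $k_j$ with $j>i$, it oscillates at $y$, which is impossible.

Now take a persistent triple and an infinite set $J\subset I$. The observation, applied to $(S,J)$, gives $k_1$ and $J'$. Choose $y_1\in S\cap\{g_{k_1}>b\}$ at which $J'$ oscillates, and repeat the procedure with the persistent pair
$$\big(S\cap\{g_{k_1}>b\},\ \{k\in J'\mid k>k_1,\ g_k(y_1)<a\}\big).$$
We obtain $k_1<k_2<\cdots$ in $J$ and points $y_j\in S$ with
$$g_{k_i}(y_j)>b\quad(i\le j),\qquad g_{k_i}(y_j)<a\quad(i>j).$$
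Let $f$ be any weak$^*$ cluster point of $(g_{k_i})$, and let $\xi\in K^{++}$ be a weak$^*$ cluster point of $(y_j)$. Since $f(y_j)\le a$ for all $j$, we have $\xi(\chi+\theta f)\le1$ and $\xi(g_{k_i}-f)\ge b-a$. With $\gamma=\sup_k\|g_k\|$, it follows that
$$b-a\le 2\gamma\|\xi-y\|+(g_{k_i}-f)(y)\quad\text{for all }y\in Y\text{ and all }i.$$
The last term has $0$ as a cluster value, so $b-a\le2\gamma d(\xi)$. Therefore $\rho(\chi+\theta f)\le2\gamma/(b-a)$.

If $b-a$ were unbounded over the persistent triples, successive applications of this construction would give nested subsequences, and a common cluster point $f$ of them would satisfy $\rho(\chi+\theta f)=0$. Hence there is $\Lambda_1>0$ such that $b-a\le\Lambda_1$ for all persistent triples.

Replace $\bg$ by $(g_k)_{k\in I}$. Suppose that $y\in K$ satisfies $\chi(y)+\theta\lo\bg(y)<1$ and $\overline\bg(y)-\lo\bg(y)>\Lambda_1$. Then there is a triple with $\lo\bg(y)<a<b<\overline\bg(y)$, $b-a>\Lambda_1$, and $y\in S$. This triple is persistent by the choice of $I$, a contradiction. Now \eqref{osc} follows by positive homogeneity.

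\smallskip
{\it Step 2.} Let $F$ be a weak$^*$ cluster point of $\bg$ in $Y^{***}$. Its restriction $f$ to $Y$ is a weak$^*$ cluster point of $\bg$ in $Y^*$, and $F-f$ vanishes on $Y$. Put $\Lambda_2=\|F-f\|/\rho(\chi+\theta f)$ and $\varphi=f+\Lambda_2(\chi+\theta f)$. Then
\begin{equation}\label{Fphi}
F(\xi)\le\xi(f)+\|F-f\|\,d(\xi)\le\xi(\varphi)\quad\text{for all }\xi\in K^{++}.
\end{equation}
For each $m$, the convex sets ${\rm conv}\{g_j\mid j\ge m\}$ and $\varphi-K^+$ are at distance zero. Otherwise separation would give $\xi\in K^{++}$ with $\inf_{j\ge m}\xi(g_j)>\xi(\varphi)$, contrary to \eqref{Fphi}. So we can choose $\bh\prec\bg$ with $h_k\le\varphi$ on $K$ for all $k$.

Write $P=\chi+\theta\lo\bg$. By \eqref{osc}, $f\le\lo\bg+\Lambda_1P$ on $K$. Hence
$$h_k-\lo\bg\le\big(\Lambda_1+\Lambda_2(1+\Lambda_1)\big)P\quad\text{on }K.$$
The assertion follows because $\lo\bg\le\lo\bh$. $\hfill\Box$

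\medskip
The use of lower limits and geometric series below goes back to the proofs of James' theorem in \cite{J64,Pr,Si}. Here the support function $q$ may be infinite on a dense set, so convex combinations have to be corrected by small perturbations. Lemma \ref{dom} supplies corrections that are valid for all cluster points at once.

\begin{Theorem}\label{cone}
Let $\psi_0\in Y^*$ be positive on $K\setminus\{0\}$, let $\eta>\rho(\psi_0)$ and $\delta>0$, and let $W\subset Y$ be weakly compact. Then there is $\psi\in Y^*$, positive on $K\setminus\{0\}$, such that
$$\rho(\psi)=0,\qquad\|\psi-\psi_0\|\le8\eta,\qquad|\psi-\psi_0|\le\delta\ \text{ on }W.$$
\end{Theorem}
{\bf Proof.} We may assume that $\rho(\psi_0)>0$ and, by Krein's theorem, that $W$ is nonempty and absolutely convex. For a real function $h$ on $K$, put
$$q(h)=\sup\{h(y)/\psi_0(y)\mid y\in K\setminus\{0\}\}\in(-\infty,+\infty].$$
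The function $q$ is convex and monotone.

\smallskip
{\it Step 1: The initial sequence.} Choose $\xi\in K^{++}$ with $\xi(\psi_0)<1$ and $d(\xi)>1/\eta$, and fix $R>\|\xi\|$. We construct $g_k\in Y^*$ and $y_k\in K$ inductively. The set
$${\rm span}\{y_1,\dots,y_{k-1}\}+(8/\delta)W+\{\zeta\in Y^{**}\mid\|\zeta\|\le1/\eta\}$$
is absolutely convex and weak$^*$ closed, and it misses $\xi$. Take $g_k\in Y^*$ with $|g_k|\le1$ on this set and $\xi(g_k)>1$. By Lemma \ref{gold}, take $y_k\in K$ with $\|y_k\|<R$, $\psi_0(y_k)<1$, and $g_i(y_k)>1$ for all $i\le k$.

We have $\|g_k\|\le\eta$, $|g_k|\le\delta/8$ on $W$, and $g_k(y_j)=0$ for $k>j$. Let $\Omega={\rm conv}\{g_k\mid k\ge1\}+U(0,\varepsilon)$, where $\varepsilon>0$ is so small that $\varepsilon R\le1/2$ and
\begin{equation}\label{small}
\|u\|\le2\eta,\qquad |u|\le\delta/4\ \text{ on }W\qquad(u\in\Omega).
\end{equation}
If $u\in\Omega$ and $\bh\prec\bg$, then $u(y_j)>1/2$ for large $j$, while $\lo\bh(y_j)=0$. Thus
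\begin{equation}\label{half}
q(u-\lo\bh)\ge1/2\qquad(u\in\Omega,\ \bh\prec\bg).
\end{equation}
Lemma \ref{dom}, with $\chi=\psi_0$ and $\theta=0$, yields $\bg^0\prec\bg$ and $\Lambda_0>0$ such that
\begin{equation}\label{finite}
q(u-\lo{\bg^0})\le\Lambda_0\qquad\big(u\in{\rm conv}\{g^0_k\mid k\ge1\}\big).
\end{equation}

{\it Step 2: The selection.} Call $(V,\bh)$ an \textit{admissible pair} if $V\subset Y^*$ is bounded, open and convex, and there is $r>0$ with $U(h_k,r)\subset V$ for all large $k$. In that case $(V,\bh')$ is admissible for every $\bh'\prec\bh$. For admissible pairs, write $(V',\bh')\le(V,\bh)$ if $V'\subset V$ and $\bh'\prec\bh$.

Put $\varepsilon_n=4^{-n}/24$, $s_0=0$, and $A_0=(\Omega,\bg^0)$. Suppose that $s_n\in Y^*$ and an admissible pair $A_n$, with second component $\bg^n$, have been constructed. Define
\begin{align*}
\beta_n(V,\bh)&=\inf\{q(s_n+2^{-n}u-\lo{\bh'})\mid u\in V,\ \bh'\prec\bh\},\\
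\alpha_n&=\sup\{\beta_n(A)\mid A\le A_n\}.
\end{align*}
Passing to a smaller pair cannot decrease $\beta_n$. If $(V,\bh)\le A_0$, then $V$ meets ${\rm conv}\{g_k^0\mid k\ge1\}$. So $1/2\le\alpha_0\le\Lambda_0$ by \eqref{half} and \eqref{finite}. Finiteness of the later $\alpha_n$ will follow inductively from \eqref{alpha}.

Choose $(V_n,\bh)\le A_n$ with $\beta_n(V_n,\bh)>\alpha_n-\varepsilon_n$. Since $\bh\prec\bg^i$ for $i\le n$, we can shrink $V_n$, keeping the pair admissible, so that
\begin{equation}\label{tails}
V_n\subset{\rm conv}\{g^i_k\mid k> n\}+U(0,2^{-n})\qquad(i=0,\dots,n).
\end{equation}
Next choose $u_n\in V_n$ and $\bg^{n+1}\prec\bh$ with
\begin{equation}\label{choice}
q(s_n+2^{-n}u_n-\lo{\bg^{n+1}})<\alpha_n+\varepsilon_n.
\end{equation}
Set $s_{n+1}=s_n+2^{-n-1}u_n$ and $A_{n+1}=(V_n,\bg^{n+1})$. For every $u\in Y^*$,
$$s_{n+1}+2^{-n-1}u=s_n+2^{-n}\,\frac{u_n+u}{2}=\frac12(s_n+2^{-n}u_n)+\frac12(s_n+2^{-n}u).$$
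The first equality gives $\alpha_{n+1}\ge\beta_{n+1}(A_{n+1})\ge\beta_n(A_{n+1})>\alpha_n-\varepsilon_n$. The second one and \eqref{choice} give $\beta_{n+1}(A)\le\frac12(\alpha_n+\varepsilon_n)+\frac12\beta_n(A)$ for all $A\le A_{n+1}$. Hence
\begin{equation}\label{alpha}
|\alpha_{n+1}-\alpha_n|\le\varepsilon_n.
\end{equation}
This completes the induction.

Let $\alpha=\lim\alpha_n$. Then $|\alpha-\alpha_n|\le2\varepsilon_n$. Since $s_n+2^{-n}u\in\Omega$ for $u\in\Omega$, \eqref{half} shows that $\alpha\ge1/2$. Moreover,
\begin{equation}\label{opt}
\beta_n(A_{n+1})>\alpha-3\varepsilon_n=\alpha-4^{-n}/8.
\end{equation}

{\it Step 3: Strict positivity.} Put $p_n=q\big(s_n-(1-2^{-n})\lo{\bg^n}\big)$, so that $p_0=0$. By convexity, \eqref{choice}, and the inequality $\lo{\bg^n}\le\lo{\bg^{n+1}}$, we have $p_{n+1}\le\frac12p_n+\frac12(\alpha+3\varepsilon_n)$. Therefore
\begin{equation}\label{gap}
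2^n(\alpha-p_n)\ge\alpha-3\sum_{k\ge0}2^k\varepsilon_k\ge\frac14.
\end{equation}
Let $s=\lim s_n$ and $t_n=2^n(s-s_n)=\sum_{k\ge n}2^{n-k-1}u_k$. Then $t_n\in{\rm cl}\,V_n$. By \eqref{tails}, the sequence $\bt=(t_n)$ satisfies $\bt\prec\bg^i$ for all $i$. For $\bh\prec\bt$, write $P_{\bh}=\alpha\psi_0-s+\lo\bh$. Since $\lo\bh\ge\lo{\bg^n}$, \eqref{gap} yields
\begin{equation}\label{key}
P_{\bh}+2^{-n}(t_n-\lo\bh)\ge2^{-n-2}\psi_0\quad\text{on }K,\ \text{for all }n.
\end{equation}
Given $y\in K\setminus\{0\}$, there is $n$ with $t_n(y)-\lo\bt(y)<\psi_0(y)/4$. So \eqref{key} implies $P_{\bt}(y)>0$. Consequently, for each weak$^*$ cluster point $f$ of $\bt$, the functional
$$\psi_f=\psi_0-\alpha^{-1}(s-f)$$
is positive on $K\setminus\{0\}$. Both $s$ and $f$ lie in the weak$^*$ closure of $\Omega$. By \eqref{small}, $\|\psi_f-\psi_0\|\le8\eta$ and $|\psi_f-\psi_0|\le\delta$ on $W$.

\smallskip
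{\it Step 4: One of the $\psi_f$ satisfies $\rho(\psi_f)=0$.} Suppose not. Apply Lemma \ref{dom} to $\bt$, with $\chi=\alpha\psi_0-s$ and $\theta=1$. We get $\bh\prec\bt$ and $\Lambda>0$ with $h_k-\lo\bh\le\Lambda P_{\bh}$ on $K$ for all $k$. Fix $n$ with $2^{-n}\Lambda\le1$, and then $k$ with $h_k\in V_n$. As $V_n$ is open and convex, it contains $u=(h_k+t_n)/2$. Using \eqref{key} and $P_{\bh}\ge0$, we find that, on $K$,
\begin{align*}
\alpha\psi_0-(s_n+2^{-n}u-\lo\bh)
&=\frac12\big[P_{\bh}+2^{-n}(t_n-\lo\bh)\big]+\frac12\big[P_{\bh}-2^{-n}(h_k-\lo\bh)\big]\\
&\ge2^{-n-3}\psi_0.
\end{align*}
Thus $\beta_n(A_{n+1})\le\alpha-2^{-n}/8$, which contradicts \eqref{opt}. $\hfill\Box$

\section{Solution Existence and Weak Compactness}

From now on $D$ is a nonempty closed convex subset of a Banach space $X$. For $z\in X^*$, consider the problem
$${\rm (LP)}_z\qquad\max\{\langle z,x\rangle\mid x\in D\}.$$
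Its optimal value $\sigma(z)$ is a sublinear, weak$^*$ lower semicontinuous function of $z$. We write
\begin{gather*}
B=\{z\in X^*\mid\sigma(z)<+\infty\},\qquad C=0^+D=\{v\in X\mid D+v\subset D\},\\
C^\circ=\{z\in X^*\mid z\le0\text{ on }C\}.
\end{gather*}
Recall that $C$ is the polar of the barrier cone $B$ in $X$. Hence $C^\circ$ is the closure of $B$ in the weak$^*$ topology, and also in the \textit{Mackey topology} of uniform convergence on weakly compact subsets of $X$.

\begin{Definition}{\rm
The set $D$ has the \textit{attainment property on} $O\subset X^*$ if ${\rm (LP)}_z$ has a solution for every $z\in O\cap B$. A set is \textit{boundedly weakly compact} if its intersection with each closed ball is weakly compact.}
\end{Definition}

On a segment contained in $B$, the function $\sigma$ is finite, convex and lower semicontinuous. It is therefore continuous there and takes all intermediate values.

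The next lemma is a gliding hump argument of the kind used in the theory of James boundaries; see \cite{FLP}.

\begin{Lemma}\label{hump}
Let $D$ have the attainment property on a norm open set $O$.

{\rm (a)} No nonempty set $N\subset B\cap O$ has the following property: whenever $z\in N$, $\varepsilon>0$, and $\sigma(z)<a<b$, there is $w\in N$ with $\|w-z\|<\varepsilon$ and $a<\sigma(w)<b$.

{\rm (b)} If a convex set $Q$ meets $B\cap O$, then $\sigma$ is bounded above on $B\cap Q\cap U(z,r)$ for some $z\in B\cap O\cap Q$ and some $r>0$.
\end{Lemma}
{\bf Proof.} (a) Suppose that $N$ is such a set. Take $z_1\in N$ and put $c=\sigma(z_1)+1/2$. We construct points $z_n\in N$ with $c-1/n<\sigma(z_n)<c$, and decreasing closed balls $U_n\subset O$ with centers $z_n$ and radii $r_n\in(0,1/n)$, such that
$$nr_n<c-\sigma(z_n),\qquad\sigma>c-1/n\ \text{ on }U_n.$$
Given $z_n$, the ball $U_n$ exists by lower semicontinuity. The property of $N$ then provides $z_{n+1}$ in the interior of $U_n$.

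The limit $z$ of $(z_n)$ belongs to every $U_n$. So $z\in O$ and $\sigma(z)\ge c$, while $\sigma(z)\le c$ by lower semicontinuity. For $x\in D$ and $n\ge\|x\|$ we have $\langle z,x\rangle\le\sigma(z_n)+nr_n<c$. Thus ${\rm (LP)}_z$ has no solution, a contradiction.

(b) Otherwise the set $N=B\cap O\cap Q$ would contradict (a), by the intermediate value property on segments. $\hfill\Box$

\medskip
We also need a variant of Phelps' theorem on weak$^*$ support points \cite{Ph}.

\begin{Lemma}\label{phelps}
Let $z\in B$ and $r>0$. If $\sigma\le M$ on $F:=\{w\in B\mid\|w-z\|\le4r\}$ for some $M\in\mathbb R$, then $\sigma\le M$ on $C^\circ\cap U(z,r)$.
\end{Lemma}
{\bf Proof.} The convex set $F$ is the intersection of $\{\sigma\le M\}$ with a closed ball, so it is weak$^*$ compact. Let $y\in U(z,r)\setminus F$. It suffices to show that $y\notin C^\circ$.

The function $\varphi(v)=\max_{w\in F}\langle w-y,v\rangle$ is continuous and sublinear on $X$, and $\varphi(v)\ge-r\|v\|$. By separation, it takes a negative value. Hence $\varphi+\frac12\|\cdot\|^2$ has a finite negative infimum. Ekeland's principle gives $v\in X$ at which this function is negative and has a subgradient of norm less than $r$. In particular, $\varphi(v)<0$ and $\|v\|<2r$.

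By the subdifferential sum rule, some $w\in F$ maximizes $\langle\cdot,v\rangle$ on $F$ and satisfies $\|w-y\|<3r$. Then $\|w-z\|<4r$, so by convexity $w$ maximizes $\langle\cdot,v\rangle$ on the whole cone $B$. It follows that $\langle w,v\rangle=0$ and $v\in C$. As $\langle y,v\rangle=-\varphi(v)>0$, we get $y\notin C^\circ$. $\hfill\Box$

\medskip
Our main result is the following. Statement (i) of the Introduction is the case $O=X^*$.

\begin{Theorem}\label{main}
Suppose that $D$ has the attainment property on a Mackey open set $O$ which meets $B$. Then $D$ is boundedly weakly compact if and only if $0^+D$ is boundedly weakly compact.
\end{Theorem}
{\bf Proof.} {\it Necessity:} The closed convex cone $C$ is contained in a translate of $D$.

{\it Sufficiency:} Suppose that $C$ is boundedly weakly compact and $D$ is not. Let $Y=X\times\mathbb R$, with the norm $\|x\|+|t|$, and let
$$K=\{t(x,1)\mid x\in D,\ t\ge0\}.$$
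The weak$^*$ closure of $D$ contains some $x^{**}\in X^{**}\setminus X$. Then $(x^{**},1)\in K^{++}\setminus Y$, so Section 2 applies.

Denote by $[z,c]$ the functional $(x,t)\mapsto ct-\langle z,x\rangle$. It lies in $K^+$ exactly when $\sigma(z)\le c$. If $c,c'>\sigma(z)$, then $\lambda[z,c]-[z,c']\in K^+$ for large $\lambda$. Hence the condition $\rho([z,c])=0$ is the same for all $c>\sigma(z)$. Let $N$ be the set of those $z\in B\cap O$ for which it holds. We will show that $N$ contradicts Lemma \ref{hump}(a).

\smallskip
{\it Claim 1. If $z'\in B\cap O$, $m=\sigma(z')$, $\delta>0$, and $\eta>\rho([z',m+\delta])$, then there is $w\in N$ with $\|w-z'\|\le8\eta$ and $|\sigma(w)-m|<2\delta$. In particular, $N\ne\emptyset$.}

Let $x_0$ solve ${\rm (LP)}_{z'}$. Choose a weakly compact set $W_0\subset X$ containing $x_0$ such that $w\in O$ whenever $|w-z'|\le\delta$ on $W_0$. Apply Theorem \ref{cone} with
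$$\psi_0=[z',m+\delta],\qquad W=(W_0\times\{0\})\cup\{(0,1)\}.$$
We obtain $\psi=[w,c]$ with $\rho(\psi)=0$, $\|w-z'\|\le8\eta$, $w\in O$, $c\le m+2\delta$, and $\langle w,x_0\rangle\ge m-\delta$. Moreover, $\langle w,x\rangle<c$ for every $x\in D$. The attainment property turns this into $\sigma(w)<c$. So $w\in N$ and $m-\delta\le\sigma(w)<m+2\delta$.

\smallskip
{\it Claim 2. If $z\in N$, then $\sigma$ is unbounded above on $B\cap U(z,\varepsilon)$ for every $\varepsilon>0$.}

Otherwise, by Lemma \ref{phelps}, $\sigma\le M$ on $C^\circ\cap U(z,r)$ for some $r>0$ and $M>\sigma(z)$. Let $\xi=(x^{**},\tau)\in K^{++}$. Then
\begin{equation}\label{bound}
x^{**}(y)\le M\tau\quad\text{for all }y\in C^\circ\cap U(z,r).
\end{equation}
Since $C$ is boundedly weakly compact, it is weak$^*$ closed in $X^{**}$ by the Krein--\v Smulian theorem. Thus the polar of $C^\circ$ in $X^{**}$ is $C$ itself.

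Let $\Phi\in X^{***}$ vanish on $X$ and have norm less than $r$. Then $z+\Phi\le0$ on $C$, so $z+\Phi$ belongs to the weak$^*$ closure of $C^\circ$ in $X^{***}$. By Lemma \ref{gold} and \eqref{bound}, $x^{**}(z)+\Phi(x^{**})\le M\tau$. Taking the supremum over $\Phi$ gives $r\,d(\xi)\le\xi([z,M])$. Hence $\rho([z,M])\ge r$, contrary to $z\in N$.

\smallskip
Now let $z\in N$, $\varepsilon>0$, and $\sigma(z)<a<b$. Put $m=(a+b)/2$ and $\delta=(b-a)/4$. Choose $\xi\in K^{++}$ with $d(\xi)=1$ and $\xi([z,m+\delta])<\varepsilon/16$. By Claim 2 and the intermediate value property, there are points $z'$ arbitrarily near $z$ with $\sigma(z')=m$. Take one for which
$$z'\in O,\qquad\|z'-z\|<\varepsilon/2,\qquad\xi([z',m+\delta])<\varepsilon/16.$$
Claim 1, with $\eta=\varepsilon/16$, gives $w\in N$ such that $\|w-z\|<\varepsilon$ and $a<\sigma(w)<b$. This contradicts Lemma \ref{hump}(a). $\hfill\Box$

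\begin{Remark}{\rm
The barrier cone in Theorem \ref{main} may have empty interior, as happens when $C$ is a copy of the positive cone of $\ell_2$. The Mackey topology cannot be replaced by the norm topology, even for bounded sets: all functionals near $(1,0,0,\dots)\in\ell_\infty$ attain their supremum on the closed unit ball of $\ell_1$.}
\end{Remark}

We turn to local compactness. The sets $\{x\in D\mid\langle z,x\rangle\ge\alpha\}$, $\alpha\in\mathbb R$, are called the \textit{$z$-slices} of $D$. The following facts are known.

\begin{Lemma}\label{slices}
The set $D$ is weakly locally compact and contains no line if and only if all its $z$-slices are weakly compact for some $z\in X^*$. In this case every closed convex set $S\subset D$ that contains no half-line is weakly compact.
\end{Lemma}
{\bf Proof.} The first assertion is \cite[Corollary I-15]{CV}. For the second one, it is enough to show that $z$ is bounded below on $S$. Otherwise take $x_0,x_n\in S$ with $1\le\lambda_n:=\langle z,x_0-x_n\rangle\to\infty$. The points $x_0+(x_n-x_0)/\lambda_n$ lie in one $z$-slice, so they have a weak cluster point $x_0+v$. Then $\langle z,v\rangle=-1$ and $x_0+\mathbb R_+v\subset S$, a contradiction. $\hfill\Box$

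\begin{Theorem}\label{local}
The following properties are equivalent:

{\rm (a)} $D$ is weakly locally compact and contains no line;

{\rm (b)} $0^+D$ is weakly locally compact and contains no line, and $D$ has the attainment property on the set of functionals that are negative on $0^+D\setminus\{0\}$;

{\rm (c)} $D$ has the attainment property on some nonempty Mackey open set $O$ contained in $(0^+D)^\circ$.
\end{Theorem}
{\bf Proof.} (a) $\Rightarrow$ (b). The cone $C$ is a weakly closed subset of a translate of $D$. If $z$ is negative on $C\setminus\{0\}$, then the $z$-slices of $D$ contain no half-line. They are weakly compact by Lemma \ref{slices}, so ${\rm (LP)}_z$ has a solution.

(b) $\Rightarrow$ (c). Take $z_0$ for which the $z_0$-slices of $C$ are weakly compact. Then $z_0$ is negative on $C\setminus\{0\}$, and $C_1=\{v\in C\mid\langle z_0,v\rangle=-1\}$ is weakly compact. The functionals mentioned in (b) are exactly those that are negative on $C_1$. They form a Mackey open set which contains $z_0$ and is contained in $C^\circ$.

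(c) $\Rightarrow$ (a). Choose $z_0\in O$ and an absolutely convex weakly compact set $W$ such that $z_0+h\in O$ whenever $|h|\le1$ on $W$. If $v\in C$ and $\langle z_0,v\rangle\ge-1$, then $\langle h,v\rangle\le1$ for all these $h$, so $v\in W$. It follows that $C$ is boundedly weakly compact. Also, $O$ meets $B$, because $B$ is Mackey dense in $C^\circ$. By Theorem \ref{main}, $D$ is boundedly weakly compact.

By Lemma \ref{hump}(b) with $Q=X^*$, Lemma \ref{phelps}, and the inclusion $O\subset C^\circ$, the function $\sigma$ is bounded above by some $M$ on a ball $U(z,r)$. This means that $\langle z,x\rangle+r\|x\|\le M$ for all $x\in D$. So the $z$-slices of $D$ are bounded, hence weakly compact, and Lemma \ref{slices} gives (a). $\hfill\Box$

\begin{Corollary}\label{rayfree}
A nonempty closed convex subset of a Banach space is weakly compact if and only if it contains no half-line and has the attainment property.
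\end{Corollary}
{\bf Proof.} Only the sufficiency needs proof. Since $C=\{0\}$, property (b) of Theorem \ref{local} holds. Hence (a) holds, and Lemma \ref{slices} applies with $S=D$. $\hfill\Box$

\medskip
Saint Raymond's theorem \cite{SR} assumes that $f-z$ attains its minimum for all $z\in X^*$. For convex functions, it is enough to test the perturbations that are bounded below, together with growth along individual rays.

\begin{Corollary}
Let $f:X\to\mathbb R\cup\{+\infty\}$ be convex, lower semicontinuous, and finite at $x_0$. Suppose that $f(x_0+tv)/t\to+\infty$ as $t\to+\infty$, for every $v\neq0$. If $f-z$ attains its infimum for every $z\in X^*$ for which this infimum is finite, then $f-z$ has weakly compact sublevel sets for all $z\in X^*$.
\end{Corollary}
{\bf Proof.} The recession cone of ${\rm epi}f$ is $\{0\}\times\mathbb R_+$, so ${\rm epi}f$ satisfies Theorem \ref{local}(b). The set $\{(x,t)\in{\rm epi}f\mid t-\langle z,x\rangle\le\alpha\}$ contains no half-line. By Lemma \ref{slices} it is weakly compact, and so is its projection $\{f-z\le\alpha\}$. $\hfill\Box$

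\section{Side Constraints and a Representation Formula}

We now assume that the existence theorem holds for all feasible problems
$$\max\{\langle y,x\rangle\mid x\in D,\ \langle z,x\rangle\ge\alpha\}\qquad(y,z\in X^*,\ \alpha\in\mathbb R),$$
that is, that every nonempty slice of $D$ has the attainment property. Generalized convex polyhedra meet this requirement, since their slices are sets of the same kind. Weakly compact convex sets also meet it.

\begin{Lemma}\label{bounded}
Let $S\subset X$ be a nonempty closed convex set with the attainment property, and let $E$ be the space of all $y\in X^*$ that are bounded on $S$. Then $E$ is weak$^*$ closed, and there is $L>0$ with $\sup_S|y|\le L\|y\|$ for all $y\in E$.
\end{Lemma}
{\bf Proof.} Let $\sigma_S$ and $B_S$ be the support function and the barrier cone of $S$, and let $Q$ be the norm closure of $E$. By Lemma \ref{hump}(b), $\sigma_S\le M$ on $B_S\cap Q\cap U(z,r)$ for some $z\in Q$, $r>0$, and $M\in\mathbb R$. Moving $z$ slightly and decreasing $r$, we may assume that $z\in E$.

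As $E\subset B_S$ is dense in $Q$, lower semicontinuity gives $\sigma_S\le M$ on $Q\cap U(z,r)$. Hence $\sigma_S(y)\le M+\sigma_S(-z)$ for all $y\in Q$ with $\|y\|<r$. This proves that $Q=E$ and that $L$ exists. The closed unit ball of $E$ is therefore the weak$^*$ closed set $\{y\in X^*\mid\|y\|\le1,\ \sup_S|y|\le L\}$. By the Krein--\v Smulian theorem, $E$ is weak$^*$ closed. $\hfill\Box$

\begin{Theorem}\label{side}
Suppose that every nonempty slice of $D$ has the attainment property. Let $X_0=C\cap(-C)$, and let $\pi:X\to X/X_0$ be the quotient map. Then $\pi(D)$ is a weakly locally compact closed convex set containing no line. Moreover,
\begin{equation}\label{rep}
D={\rm cl}\big({\rm conv}\{u_i\mid i\in I\}+{\rm cone}\{v_j\mid j\in J\}+X_0\big),
\end{equation}
where the $\pi(u_i)$ are the extreme points of $\pi(D)$ and the $\pi(v_j)$ are the extreme points of a weakly compact base of $\pi(C)$, with $J=\emptyset$ if $C=X_0$. For every $z\in B$, one of the points $u_i$ solves ${\rm (LP)}_z$.
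\end{Theorem}
{\bf Proof.} Since $D+X_0=D$, the set $\pi(D)$ is closed and has the recession cone $\pi(C)$. It contains no line and inherits the hypothesis. The map $\pi$ is open, and every $z\in B$ vanishes on $X_0$. So we may assume that $X_0=\{0\}$ and, after a translation, that $0\in D$.

For $z\in B$, let $S(z)=\{x\in D\mid\langle z,x\rangle\ge-1\}$, and let $E(z)$ be the space of functionals bounded on $S(z)$. For $t\ge1$, convexity gives $\{x\in D\mid\langle z,x\rangle\ge-t\}\subset tS(z)$. Thus the elements of $E(z)$ are bounded on every $z$-slice. In particular,
\begin{equation}\label{mono}
z\in E(z)\subset E(z+w)\qquad(z,w\in B).
\end{equation}

We claim that $B\subset E(z)$ for some $z\in B$. Otherwise we can choose $z_1,z_2,\dots\in B$, scaled so that $\|z_n\|+\sigma(z_n)\le2^{-n}$, such that
$$z_{n+1}\notin E(s_n),\qquad\text{where } s_n=z_1+\dots+z_n.$$
Let $s=\sum_nz_n$. By lower semicontinuity, $s$ and all $s-s_n$ belong to $B$. By \eqref{mono}, all $z_n$ and all $s-s_n$ belong to $E(s)$. Lemma \ref{bounded}, applied to $S(s)$, gives an index $n$ with $|s-s_n|\le1/2$ on $S(s)$.

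Let $x\in S(s_n)$, and suppose that $t:=-\langle s,x\rangle>1$. Then $x/t\in S(s)$, so
$$-1/t\le\langle s_n,x/t\rangle\le-1+1/2.$$
Hence $t\le2$. Thus $S(s_n)$ lies in an $s$-slice, and $E(s)\subset E(s_n)$. This contradicts the choice of $z_{n+1}$ and proves the claim.

The only vector annihilated by $B$ is $0$, because $X_0=\{0\}$. As $E(z)\supset B$ is weak$^*$ closed by Lemma \ref{bounded}, we get $E(z)=X^*$. So $S(z)$ is bounded, and it is weakly compact by Corollary \ref{rayfree}. All $z$-slices are then weakly compact, and Lemma \ref{slices} gives the first assertion.

By Klee's theorem \cite{Kl}, a locally compact closed convex set containing no line, in a locally convex Hausdorff space, is the closed convex hull of its extreme points and extreme rays. We use it in the weak topology. Each extreme ray of $D$ starts at an extreme point and has its direction in $C$. The weakly compact convex set $\{v\in C\mid\langle z,v\rangle=-1\}$ is a base of $C$, and applying the Krein--Milman theorem to it yields \eqref{rep}.

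Finally, for $y\in B$ the solution set of ${\rm (LP)}_y$ is a nonempty closed face of $D$. By Klee's theorem it has an extreme point, which is one of the $u_i$. $\hfill\Box$

\medskip
Formula \eqref{LYrep} holds for generalized convex polyhedra in every locally convex Hausdorff space. Our last example shows that Corollary \ref{rayfree} and Theorem \ref{side} do not extend even to Fr\'echet spaces.

\begin{Example}{\rm
In $\mathbb R^{\mathbb N}$ with the product topology, which is also its weak topology, let
$$D=\{x\mid x_{n+1}\ge x_n^2\ \text{ for all }n\}.$$
A continuous linear functional depends on finitely many coordinates, and the projection of $D$ onto the first $n$ coordinates is described by the first $n-1$ inequalities. In finite dimensions, a linear function bounded above on a nonempty set defined by finitely many convex polynomial inequalities attains its supremum \cite{BK}. Hence $D$ and all its nonempty slices have the attainment property.

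If $x+\mathbb R_+v\subset D$, then $x_{n+1}+tv_{n+1}\ge(x_n+tv_n)^2$ for all $t\ge0$, which forces $v_n=0$ for every $n$. So $D$ contains no half-line. However, on each neighborhood of $0$ in $D$ some coordinate is unbounded. Thus $D$ is not weakly locally compact.}
\end{Example}

\begin{thebibliography}{99}

\bibitem{BK} E.~G. Belousov and D. Klatte, \textit{A Frank--Wolfe type theorem for convex polynomial programs}, Comput. Optim. Appl. 22 (2002), 37--48.

\bibitem{BS} J.~F. Bonnans and A. Shapiro, \textit{Perturbation Analysis of Optimization Problems}, Springer, New York, 2000.

\bibitem{CKS} B. Cascales, O.~F.~K. Kalenda, and J. Spurn\'y, \textit{A quantitative version of James's compactness theorem}, Proc. Edinb. Math. Soc. 55 (2012), 369--386.

\bibitem{COP} B. Cascales, J. Orihuela, and A. P\'erez, \textit{One-sided James' compactness theorem}, J. Math. Anal. Appl. 445 (2017), 1267--1283.

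\bibitem{CV} C. Castaing and M. Valadier, \textit{Convex Analysis and Measurable Multifunctions}, Lecture Notes in Math. 580, Springer, Berlin, 1977.

\bibitem{DO} F. Delbaen and J. Orihuela, \textit{On the range of the subdifferential in non reflexive Banach spaces}, J. Funct. Anal. 281 (2021), 108915.

\bibitem{FLP} V.~P. Fonf, J. Lindenstrauss, and R.~R. Phelps, \textit{Infinite dimensional convexity}, in: Handbook of the Geometry of Banach Spaces, Vol.~I, North-Holland, Amsterdam, 2001, 599--670.

\bibitem{J64} R.~C. James, \textit{Weakly compact sets}, Trans. Amer. Math. Soc. 113 (1964), 129--140.

\bibitem{Kl} V.~L. Klee, \textit{Extremal structure of convex sets}, Arch. Math. 8 (1957), 234--240.

\bibitem{LY} N.~N. Luan and N.~D. Yen, \textit{A representation of generalized convex polyhedra and applications}, arXiv:1705.06874 (2017).

\bibitem{MNS} J.~E. Mart\'inez-Legaz, D. Noll, and W. Sosa, \textit{Non-polyhedral extensions of the Frank-and-Wolfe theorem}, arXiv:1805.03451 (2018).

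\bibitem{Mo} W.~B. Moors, \textit{Weak compactness of sublevel sets}, Proc. Amer. Math. Soc. 145 (2017), 3377--3379.

\bibitem{Or} J. Orihuela, \textit{Conic James' compactness theorem}, J. Convex Anal. 25 (2018), 1335--1344.

\bibitem{OR} J. Orihuela and M. Ruiz Gal\'an, \textit{A coercive James's weak compactness theorem and nonlinear variational problems}, Nonlinear Anal. 75 (2012), 598--611.

\bibitem{PT} P. P\'erez-Aros and L. Thibault, \textit{Weak compactness of sublevel sets in complete locally convex spaces}, J. Convex Anal. 26 (2019), 739--751; arXiv:1801.07378.

\bibitem{Ph} R.~R. Phelps, \textit{Weak$^*$ support points of convex sets in $E^*$}, Israel J. Math. 2 (1964), 177--182.

\bibitem{Pr} J.~D. Pryce, \textit{Weak compactness in locally convex spaces}, Proc. Amer. Math. Soc. 17 (1966), 148--155.

\bibitem{Ro} H.~P. Rosenthal, \textit{A characterization of Banach spaces containing $\ell^1$}, Proc. Nat. Acad. Sci. U.S.A. 71 (1974), 2411--2413.

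\bibitem{SR} J. Saint Raymond, \textit{Weak compactness and variational characterization of the convexity}, Mediterr. J. Math. 10 (2013), 927--940.

\bibitem{Si} S. Simons, \textit{A convergence theorem with boundary}, Pacific J. Math. 40 (1972), 703--708.

\end{thebibliography}
\end{document}
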